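\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Ollivier--Ricci Flow in the Sparse SBM: Scalar Curvature and Exact Recovery at the Information-Theoretic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze Ollivier's discrete Ricci flow on the stochastic block model with two blocks of size $n$ and edge probabilities $a\log n/n$ and $b\log n/n$. The flow starts from the graph metric, evolves all edge lengths by optimal transport, and uses no surgery and no knowledge of $a,b$. We prove that if $\sqrt a-\sqrt b>1$, then with high probability, at \emph{every} time $t\ge C\log n$, the two communities are exactly the sets on which the scalar curvature lies above and below its mean. No algorithm achieves exact recovery when $\sqrt a-\sqrt b<1$. In that range, ranking vertices by scalar curvature attains the minimax misclassification exponent, provided $a+b>1/6$ or $a/b\ge1.62$. This includes parameters at which the low eigenvectors of the normalized Laplacian are asymptotically orthogonal to the communities. The mechanism differs from the usual picture of stretched bridges: almost all edge lengths stay asymptotically equal for all time, and the curvature of cross-community edges lies between the curvatures of the two communities.
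\end{abstract}

\section{Introduction}\label{sec:intro}

Ollivier's curvature compares the distance between two vertices with the cost of transporting one neighborhood onto the other \cite{Oll09,LLY}. The associated Ricci flow \cite{Oll10} lengthens negatively curved edges and shortens positively curved ones. Since the work of Ni, Lin, Luo and Gao \cite{NLLG} it has been widely used for community detection, mostly on empirical grounds.

Kotharkar \cite{Kot} gave a probabilistic analysis of a curvature iteration in the stochastic block model (SBM). That analysis freezes the metric, runs for a bounded number of steps, and ends with spectral clustering. Its recovery guarantees need average degree much larger than $n^{2/3}$, whereas exact recovery is possible at degree of order $\log n$. At such degrees almost every edge has a tree-like neighborhood, and its curvature depends only on the degrees of its endpoints. It is therefore unclear whether a curvature flow can detect anything there. We show that the flow, with the metric evolving, is in fact statistically optimal.

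\paragraph{Model.}
The vertex set $V=[2n]$ is split into blocks $V_+,V_-$ of size $n$, with labels $\sigma_x=\pm1$. Pairs are joined independently, with probability $p_0=a\log n/n$ within a block and $p_1=b\log n/n$ across blocks, where $a>b>0$ are constants. Put
\[
d:=(a+b)\log n,\qquad r:=\frac{a-b}{a+b},\qquad I:=(\sqrt a-\sqrt b)^2 .
\]
Exact recovery is possible if $I>1$ and impossible if $I<1$ \cite{ABH,MNS}. The minimax proportion of misclassified vertices is $n^{-I+o(1)}$ \cite{ZZ}.

\paragraph{Contributions.}
Let $S^{(t)}(x)$ be the scalar curvature after $t$ steps, that is, the mean curvature of the edges at $x$. The following hold with high probability, simultaneously for all $t\ge C\log n$.
\begin{itemize}
\item \textbf{Exact recovery at the threshold.} If $I>1$, the sign of $S^{(t)}$ minus its mean is $\sigma$ or $-\sigma$ (Theorem~\ref{thm:main}).
\item \textbf{The minimax exponent below the threshold.} Under Assumption~\ref{ass:W}, the $n$ vertices of largest scalar curvature differ from a block in at most $n^{1-I+o(1)}$ vertices. This covers a range in which the low Laplacian eigenvectors lose the signal (Proposition~\ref{prop:lap}).
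\item \textbf{A formula for late-time curvature.} Outside a negligible set, $S^{(t)}(x)$ is to leading order an affine function of the average \emph{true} label of the neighbors of $x$. Edge curvatures take three levels, with cross-community edges in the middle (Corollary~\ref{cor:three}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the flow and a good event for the graph. Away from short cycles the flow is linear, and Section~\ref{sec:spec} shows that its matrix has two outlying eigenvalues. The first governs the lengths and the second carries the communities. The initial metric has an overlap of only about $n^{-1/2}$ with the second eigenvector, and Section~\ref{sec:overlap} proves that it is not much smaller. Section~\ref{sec:nonlinear} shows that the nonlinear terms never erase this overlap. Section~\ref{sec:recovery} deduces the recovery results.

\paragraph{Scope and non-scope.}
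The neighbor measures are those of the lazy simple random walk, and transport costs use the full evolving path metric. This is the flow of \cite{NLLG} with their exponent $p$ equal to $0$. We do not treat length-dependent measures, unequal blocks, exact recovery at $I=1$, or the parameters excluded by Assumption~\ref{ass:W}. The flow is computed exactly. This matters because the curvature differences that carry the signal decay exponentially in $t$.

\paragraph{Related work.}
The closest statistical result is \cite{Kot}. The theorem in \cite{NLLG} concerns a symmetric family of joined cliques. Li and M\"unch \cite{LM} prove that the discrete flow with surgery converges to constant curvature. Bai, Liu and Lai \cite{BLL} use the linearity of the flow on trees, and the matrix $R$ below is the Ricci matrix that Bai, Cheng and Hua study on trees \cite{BCH}. Numerical evidence that a diffusion-based curvature sees communities in sparse SBMs appears in \cite{GA}, and \cite{BR} compares Ricci flow empirically with a linear edge dynamics. We know of no earlier proof that a curvature method reaches a recovery threshold of the SBM.

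The thresholds themselves are attained by other algorithms, including spectral ones \cite{AFWZ,DLS}. We borrow the leave-one-out method and its row concentration estimate from Abbe, Fan, Wang and Zhong \cite{AFWZ}. Reading communities from the increments of a dynamics is an idea of Becchetti et al.\ \cite{BCNPT}, who treat linear averaging from a random start. Here the dynamics is nonlinear and the start is deterministic. For the latter we use a coupling in the spirit of Chatterjee \cite{Cha}, and for the former a Lyapunov--Perron argument.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Asymptotic regime and constants.}
The labels are fixed, $n$ is large, and ``w.h.p.'' means with probability tending to one. Constants $c,C$ depend only on $a$, $b$ and the laziness $\alpha$. Each $o(1)$ is bounded by a deterministic null sequence that does not depend on vertices, edges or time.

\paragraph{Notation.}
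The graph is $G=(V,E)$, with adjacency matrix $A$ and degrees $D_x$. We write $M:=nd$, and $\|\cdot\|$ for the Euclidean or operator norm. For $u\in\mathbb R^E$ and $D_x\ge1$ let
\[
\bar u_x:=\frac1{D_x}\sum_{e\ni x}u_e,\qquad \nu_x:=\frac1{D_x}\sum_{y\sim x}\sigma_y .
\]
Both are $0$ at isolated vertices. The word ``distance'' without qualification refers to the number of edges.

\subsection{A standing SBM window}

Let $r_*:=(6\sqrt2-4)/19=0.2360\ldots$

\begin{assumption}\label{ass:W}
Either $a+b>1/6$ or $r>r_*$.
\end{assumption}

This is assumed throughout. Put $r_0:=0$ if $a+b>1/6$ and $r_0:=r_*$ otherwise, so that $r_0<r<1$.

\begin{remark}
Since $I<a+b$, the assumption is automatic when $I\ge1/6$, and hence in the whole exact recovery range. It also holds whenever $a/b\ge1.62$.
\end{remark}

\subsection{Ricci flow and scalar curvature}

Fix $\alpha\in[1/2,1)$, put $\beta:=1-\alpha$, and let $m_x:=\alpha\delta_x+(\beta/D_x)\sum_{y\sim x}\delta_y$. For lengths $w\in[0,\infty)^E$ let $\dist_w$ be the shortest-path pseudometric, and define
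\[
F(w)_{xy}:=\min_\pi\sum_{u,v}\pi(u,v)\dist_w(u,v),\qquad xy\in E,
\]
where $\pi$ ranges over couplings of $m_x$ and $m_y$. Note that $F(cw)=cF(w)$ for $c>0$. The \emph{Ricci flow} is
\begin{equation}\label{eq:flow}
w^{(0)}:=\ones,\qquad w^{(t+1)}:=F(w^{(t)}).
\end{equation}
Transport cost satisfies the triangle inequality, so $\dist_{w^{(t)}}(x,y)=w^{(t)}_{xy}$ on edges. The Ollivier curvature at time $t$, in the Lin--Lu--Yau normalization, and the scalar curvature are therefore
\begin{equation}\label{eq:curv}
\kappa^{(t)}_e:=\frac1\beta\Big(1-\frac{w^{(t+1)}_e}{w^{(t)}_e}\Big),
\qquad
S^{(t)}(x):=\frac1{D_x}\sum_{e\ni x}\kappa^{(t)}_e .
\end{equation}
Thus $w^{(t+1)}_e=(1-\beta\kappa^{(t)}_e)w^{(t)}_e$. We set $\kappa^{(t)}_e=0$ if $w_e^{(t)}=0$, and $S^{(t)}(x)=0$ if $D_x=0$.

\subsection{A uniform good event on the base graph}

Fix $I'\in(I,a+b)$, with $I'>1/6$ if $a+b>1/6$ and with $I'>1$ if $a+b>1$. Let $K:=\lfloor1/I'\rfloor+1$. Then $KI'>1$; moreover $K\le6$ if $a+b>1/6$, and $K=1$ if $a+b>1$. Fix $\gamma\in(0,1/2)$ with $(a+b)(1-\gamma+\gamma\log\gamma)>I'$, and put $\ell:=\lceil\sqrt{\log n}\,\rceil$.

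A vertex is \emph{thin} if $D_x\le\gamma d$, and an edge is thin if it has a thin endpoint. All other vertices and edges are \emph{thick}. A vertex is \emph{typical} if its number of neighbors in each block is within $d^{2/3}$ of the mean. For typical $x$,
\[
D_x=d+O(d^{2/3}),\qquad \nu_x=r\sigma_x+o(1).
\]

\begin{lemma}[Good event]\label{lem:good}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(G1)] $\max_xD_x\le Cd$, and $A$ is within $C\sqrt d$ in operator norm of a symmetric matrix of rank two.
\item[(G2)] At most $nd^{-10}$ vertices are not typical, and at most $dn^{1-I'}$ are thin.
\item[(G3)] Every connected set of at most $\ell$ vertices contains fewer than $K$ thin vertices and spans at most one cycle. If it spans a cycle, it contains no thin vertex.
\item[(G4)] The set $E_\circ$ of edges lying on cycles of length at most $6$ has size at most $d^{13}$.
\end{enumerate}
\end{lemma}

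\begin{proof}
(G1) follows from Theorems~\ref{thm:chernoff} and~\ref{thm:LR}, since $\E A+p_0\Id$ has rank two. By Theorem~\ref{thm:chernoff}, a vertex fails to be typical with probability at most $Ce^{-cd^{1/3}}$. Also, it has at most $\gamma d$ neighbors outside a given set of at most $\ell$ vertices with probability at most $n^{-I'}$. Markov's inequality gives (G2). It also gives (G4), as $\E|E_\circ|\le Cd^6$.

A set violating (G3) has a spanning tree together with $K$ thin vertices, or two further edges, or one further edge and one thin vertex. The expected number of trees on $k\le\ell$ vertices is at most $\binom{2n}kk^{k-2}p_0^{k-1}=n^{1+o(1)}$. Each further edge contributes a factor at most $\ell^2p_0$. Each designated thin vertex contributes a factor at most $\ell n^{-I'}$, through its edges leaving the set, and these events are independent. The three expectations are at most $n^{1-KI'+o(1)}$, $n^{-1+o(1)}$ and $n^{-I'+o(1)}$.
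\end{proof}

From now on we work on this event. It gives $|E|=(1+o(1))M$ and $\sum_{x:D_x\ge1}1/D_x\le Cn/d$. If $a+b>1$ there are no thin vertices.

\begin{lemma}[Structure of the thin part]\label{lem:thin}
Let $j_0:=\lfloor\sqrt\ell\rfloor$.
\begin{enumerate}
\item[(a)] Every vertex has fewer than $K$ thin neighbors, and every path with $2K$ edges contains a thick edge.
\item[(b)] Each component of the graph of thin edges has fewer than $K$ thin vertices, hence at most $Kd$ edges.
\item[(c)] The vertices within distance $j_0$ of a thin vertex induce a forest.
\end{enumerate}
\end{lemma}

\begin{proof}
A failure of (a) or (b) would put $K$ thin vertices in a connected set of at most $2K+1$ vertices. In a component of the graph in (c), the thin vertices are linked to one another by steps of length at most $2j_0+1$. By (G3) there are fewer than $K$ of them, so the component has diameter $O(j_0)$. A shortest cycle in it, joined to a thin vertex, would give a connected set of $O(j_0)\le\ell$ vertices violating (G3).
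\end{proof}

\section{The Ricci matrix of the SBM}\label{sec:spec}

For a vertex $x$ define a symmetric matrix $R_x$ on $\mathbb R^E$ by $(R_xu)_e:=\bar u_x-2u_e/D_x$ if $e\ni x$, and $(R_xu)_e:=0$ otherwise. Put $R:=\sum_xR_x$ and $T:=\Id+\beta R$, so that
\begin{equation}\label{eq:R}
(Ru)_{xy}=\bar u_x+\bar u_y-\Big(\frac2{D_x}+\frac2{D_y}\Big)u_{xy}.
\end{equation}
The off-diagonal entries of $R$ are nonnegative, and the absolute values in each row sum to $2$. As $\beta\le1/2$, the matrix $T$ is positive semidefinite and entrywise nonnegative, with row sums at most $1+2\beta\le2$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $R$, and $\lambda_i:=1+\beta\mu_i$ those of $T$. We will see in Section~\ref{sec:nonlinear} that, along the flow, $F$ agrees with $T$ off $E_\circ$.

\subsection{Deterministic bounds on forests}

Small trees of low-degree vertices create spurious low eigenvalues of the normalized Laplacian. The negative term in \eqref{eq:R} suppresses their effect on $R$.

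\begin{lemma}[Forest bound]\label{lem:forest}
Let $u$ be supported on the edges of a forest $H\subseteq G$, and let $U\subseteq V$. Then
\[
\sum_{x\in U}\ip u{R_xu}\le(1+r_0+o(1))\|u\|^2 .
\]
\end{lemma}

\begin{proof}
Suppose that numbers $h_{x,e}\ge0$, indexed by the edges $e$ of $H$ at $x$, satisfy
\begin{equation}\label{eq:share}
\sum_e\frac1{h_{x,e}D_x+2}\le1 .
\end{equation}
Cauchy--Schwarz gives $(\sum_{e\ni x}u_e)^2\le\sum_e(h_{x,e}D_x+2)u_e^2$, that is, $\ip u{R_xu}\le\sum_eh_{x,e}u_e^2$. It thus suffices to satisfy \eqref{eq:share} at every vertex, with $h_{x,e}+h_{y,e}\le1+r_0+o(1)$ for each edge $e=xy$ of $H$. Root each tree of $H$.

\smallskip\noindent\emph{Case $r_0=r_*$.}
Put $s:=\sqrt{18}$, $h:=(s-1)/19$ and $h':=(s+16)/19$, so that $h+h'=1+r_*$. Let $h_{x,e}=h$ if $e$ joins $x$ to its parent, and $h_{x,e}=h'$ otherwise. With $D=D_x$, the sum in \eqref{eq:share} is at most $\frac1{hD+2}+\frac{D-1}{h'D+2}$. This is at most $1$ if and only if
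\[
h(h'-1)D^2+(3h+h'-2)D+4=\Big(\frac D{19}-1\Big)\Big((21-4s)\frac D{19}-4\Big)\ \ge\ 0 .
\]
The roots are $19$ and $76/(21-4s)=18.86\ldots$, so the inequality holds for every integer $D$.

\smallskip\noindent\emph{Case $r_0=0$.}
Now $K\le6$, so each component of the subforest of $H$ induced by the thin vertices has at most four edges. Its adjacency spectrum is symmetric and has sum of squares at most $8$. Hence its positive Perron vector $f$ satisfies $\sum_yf_y\le2f_x$, the sum being over the neighbors of $x$ in the component.

For thin $x$, let $h_{x,xy}=f_x/(f_x+f_y)$ if $y$ is thin, and $h_{x,xy}=1$ otherwise. These numbers are at most $1$, so the sum in \eqref{eq:share} is at most
\[
\frac1{D_x+2}\sum_e\frac1{h_{x,e}}\le\frac{D_x+\sum_yf_y/f_x}{D_x+2}\le1 .
\]
For thick $x$, put $\varepsilon:=d^{-1/3}$. Let $h_{x,e}=\varepsilon$ on the parent edge and on edges to thin neighbors, and $h_{x,e}=1+\varepsilon$ on the rest. The sum is at most $6/(\varepsilon D_x)+1/(1+\varepsilon)\le1$. Every edge receives at most $1+2\varepsilon$ in total.
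\end{proof}

\subsection{Two outlying eigenvalues}

Put $\sigma^{(1)}\equiv\frac12$ and $\sigma^{(2)}:=\sigma$, and let
\[
\psi_i(xy):=\sigma^{(i)}_x+\sigma^{(i)}_y,\qquad \mu_1^\circ:=2,\qquad\mu_2^\circ:=1+r .
\]
Thus $\psi_1=\ones$. For every graph on $V$ with at least two edges, fix eigenvectors $\phi_1,\phi_2$ of its Ricci matrix for $\mu_1,\mu_2$, normalized by
\[
\|\phi_1\|^2=M,\qquad\|\phi_2\|^2=2(1+r)M,\qquad\ip{\phi_i}{\psi_i}\ge0 .
\]
Let $G^x$ be $G$ with all edges at $x$ deleted.

\begin{proposition}[Spectrum]\label{prop:spec}
For $G$, and for every $G^x$,
\[
\mu_i=\mu_i^\circ+o(1),\qquad\|\phi_i-\psi_i\|=o(\sqrt M)\quad(i=1,2),\qquad\mu_3\le1+r_0+o(1).
\]
\end{proposition}

\begin{proof}
We argue for $G$. For $G^x$, discard $x$ and keep the classification of the other vertices from $G$. Their degrees change by at most one, so this proof and that of Lemma~\ref{lem:forest} apply unchanged.

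\smallskip\noindent\emph{Thick edges.}
Let $N$ be the incidence matrix of thick vertices against thick edges, with row $x$ divided by $\sqrt{D_x}$. If $v$ is supported on thick edges, then $\ip v{Rv}\le\|Nv\|^2$. Moreover $NN^\top\preceq\Id+D^{-1/2}A'D^{-1/2}$, where $A'$ and $D$ are the adjacency and degree matrices of $G$ restricted to thick vertices. By (G1), the third largest eigenvalue of $NN^\top$ is at most $1+C/\sqrt d$. Hence $\ip v{Rv}\le(1+o(1))\|v\|^2$ for all such $v$ satisfying two linear conditions.

\smallskip\noindent\emph{Gluing.}
We use IMS localization. Let $\delta(e)$ be the distance from the nearer endpoint of $e$ to the set of thin vertices, infinite if there is no connecting path. Put $\vartheta_e:=\frac\pi2\min\{1,\delta(e)/j_0\}$. Given $u$, let $u'_e:=u_e\cos\vartheta_e$ and $u''_e:=u_e\sin\vartheta_e$. Then
\[
\ip u{Ru}-\ip{u'}{Ru'}-\ip{u''}{Ru''}=\sum_{e\ne f}R_{ef}u_eu_f\big(1-\cos(\vartheta_e-\vartheta_f)\big)\le Cj_0^{-2}\|u\|^2 .
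\]
The vector $u'$ is supported on the forest of Lemma~\ref{lem:thin}(c), the vector $u''$ is supported on thick edges, and $\|u'\|^2+\|u''\|^2=\|u\|^2$. By Lemma~\ref{lem:forest}, $\ip u{Ru}\le(1+r_0+o(1))\|u\|^2$ on a subspace of codimension at most two. This bounds $\mu_3$.

\smallskip\noindent\emph{Outliers.}
At typical $x$ we have $(\bar\psi_i)_x=\mu_i^\circ\sigma^{(i)}_x+o(1)$. So $R\psi_i-\mu_i^\circ\psi_i$ is $o(1)$ on edges with two typical endpoints and $O(1)$ on the remaining $o(M)$ edges. Its norm is therefore $o(\sqrt M)$. Counting edges gives $\|\psi_i\|=(1+o(1))\|\phi_i\|$. Since $1+r_0<\mu^\circ_2<\mu_1^\circ$, the remaining claims follow by expanding $\psi_i$ in an eigenbasis.
\end{proof}

To compare graphs, we extend vectors and matrices by zero to all pairs of vertices.

\begin{lemma}[Changing a few edges]\label{lem:perturb}
Consider two graphs that differ in $o(M)$ edges and satisfy the conclusions of Proposition~\ref{prop:spec}. Let $R,R'$ be their Ricci matrices and $(\mu,\phi),(\mu',\phi')$ their $i$th eigenpairs, where $i\in\{1,2\}$. Then
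\[
\|\phi'-\phi\|+\sqrt M\,|\mu'-\mu|\le C\|(R'-R)\phi\| .
\]
\end{lemma}

\begin{proof}
We have $(R'-\mu)\phi=(R'-R)\phi$, and all eigenvalues of $R'$ other than $\mu'$ are at distance at least $c$ from $\mu$. This bounds the component of $\phi$ orthogonal to $\phi'$. The two vectors have equal norms and $\ip\phi{\phi'}=(1+o(1))\|\phi\|^2$, so it also bounds $\|\phi'-\phi\|$. Finally, $(\mu'-\mu)\ip\phi{\phi'}=\ip{(R'-R)\phi}{\phi'}$.
\end{proof}

\subsection{Entrywise control of the eigenvectors}

\begin{proposition}[Entrywise expansion]\label{prop:entry}
W.h.p.\ $\|\phi_1\|_\infty+\|\phi_2\|_\infty\le C$, and for all thick edges $xy$ and all thick vertices $z$,
\[
\phi_1(xy)=1+o(1),\qquad\phi_2(xy)=\frac{\nu_x+\nu_y}r+o(1),\qquad(\bar\phi_2)_z=\frac{1+r}r\,\nu_z+o(1).
\]
\end{proposition}

\begin{proof}
Fix $i$, omit it from $\phi_i,\mu_i,\mu^\circ_i$, and put $\Phi:=1+\|\phi\|_\infty$. A superscript $x$ marks quantities, including averages, computed in $G^x$.

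\smallskip\noindent\emph{Step 1 (leave one vertex out).}
On the deleted edges, $(R^x-R)\phi$ is at most $2\Phi$ in absolute value. For $y\sim x$, the vector $(R^x_y-R_y)\phi$ is at most $4\Phi/D_y$ in absolute value on each remaining edge at $y$. An edge has two endpoints, so $\|(R^x-R)\phi\|^2\le Cd\Phi^2$. Lemma~\ref{lem:perturb} gives $\|\phi-\phi^x\|\le C\sqrt d\,\Phi$. For thick $y\ne x$,
\[
|\bar\phi_y-\bar\phi^x_y|\le\frac{C\Phi}d+\frac C{\sqrt d}\Big(\sum_{e\ni y}(\phi_e-\phi^x_e)^2\Big)^{1/2}.
\]
Together with Cauchy--Schwarz, this yields
\begin{equation}\label{eq:loo}
|\bar\phi^x_y|\le C\Phi,\qquad\sum_{y\sim x,\ y\text{ thick}}|\bar\phi_y-\bar\phi_y^x|\le C\sqrt d\,\Phi .
\end{equation}
The first bound holds in the same way whenever $D^x_y>\gamma d-1$.

\smallskip\noindent\emph{Step 2 (row concentration).}
Let $f^x_y:=|\bar\phi^x_y-\mu^\circ\sigma^{(i)}_y|$ if $D^x_y>\gamma d-1$, and $f_y^x:=0$ otherwise. This vector is a function of $G^x$, so it is independent of the edges at $x$. On the good event, Proposition~\ref{prop:spec} and Cauchy--Schwarz give $\sum_yf^x_y\le\varepsilon n$ for a deterministic $\varepsilon\to0$.

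Condition on any $G^x$ satisfying this inequality, and put $H:=1+\max_yf_y^x$. Since $\varepsilon^{-z}-1\le z/\varepsilon$ for $z\in[0,1]$,
\[
\E\Big[\exp\Big(\frac{\log(1/\varepsilon)}H\sum_yA_{xy}f^x_y\Big)\Bigm|G^x\Big]\le\exp\Big(\frac{p_0}\varepsilon\sum_yf^x_y\Big)\le e^d .
\]
So $\sum_{y\sim x}f_y^x\le H(d+2\log n)/\log(1/\varepsilon)$, except with probability $n^{-2}$. Take a union bound over $x$. On the good event $H\le C\Phi$ by \eqref{eq:loo}, and $x$ has fewer than $K$ thin neighbors. Hence w.h.p.
\begin{equation}\label{eq:row}
\sum_{y\sim x}|\bar\phi_y-\mu^\circ\sigma^{(i)}_y|=o(d)\,\Phi\qquad\text{for all }x .
\end{equation}

\smallskip\noindent\emph{Step 3 (thick vertices).}
By (G1) and Lemma~\ref{lem:thin}(a), $\sum_{y\sim x}1/D_y\le C$. Averaging $R\phi=\mu\phi$ over the edges at any non-isolated $x$ therefore gives
\begin{equation}\label{eq:avg}
(\mu-1)\bar\phi_x=\frac1{D_x}\sum_{y\sim x}\bar\phi_y+O\Big(\frac\Phi{D_x}\Big).
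\end{equation}
For thick $x$, \eqref{eq:row} turns this into
\begin{equation}\label{eq:thickformula}
\bar\phi_x=\frac{\mu^\circ}{\mu^\circ-1}\cdot\frac1{D_x}\sum_{y\sim x}\sigma^{(i)}_y+o(1)\,\Phi .
\end{equation}

\smallskip\noindent\emph{Step 4 (bounding $\Phi$).}
Let $D_0$ be a large constant; the constants $C$ below do not depend on it. By \eqref{eq:avg}, \eqref{eq:thickformula} and Lemma~\ref{lem:thin}(a), every vertex with $D_x\ge D_0$ satisfies
\[
|\bar\phi_x|\le m:=C\big(1+o(1)\Phi+\Phi/D_0\big).
\]
By \eqref{eq:R}, $|\phi_e|\le2m$ on edges joining two such vertices.

Let $U$ be a component of the subgraph induced by the vertices of degree less than $D_0$. The set $E_U$ of edges meeting $U$ is a forest with at most $KD_0$ edges. Restricted to $E_U$, the eigenvalue equation reads
\[
\Big(\mu+Z-\sum_{x\in U}R_x\Big)\phi|_{E_U}=q .
\]
Here $Z\ge0$ is diagonal and $\|q\|_\infty\le m$; both come from endpoints outside $U$. By Lemma~\ref{lem:forest}, the matrix on the left is at least $(r-r_0-o(1))\Id$. Thus $|\phi_e|\le C\sqrt{D_0}\,m$ on $E_U$. Altogether
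\[
\Phi\le C\sqrt{D_0}\,\big(1+o(1)\Phi+\Phi/D_0\big).
\]
Fixing $D_0$ large enough gives $\Phi=O(1)$. The expansions now follow from \eqref{eq:thickformula} and from $\mu\phi(xy)=\bar\phi_x+\bar\phi_y+O(1/d)$ on thick edges.
\end{proof}

We add the conclusion of Proposition~\ref{prop:entry} to the good event.

\begin{lemma}[The linear flow stays flat]\label{lem:linear}
Let $u_t:=\lambda_1^{-t}T^t\ones$. There is a constant $C_0$ such that, for all $t\ge0$, $\|u_t\|_\infty\le C_0$ and $u_t=1+o(1)$ on thick edges.
\end{lemma}

\begin{proof}
Write $\ones=c_0\phi_1+z_0$ with $z_0\perp\phi_1$, so that $c_0=1+o(1)$. Then $\|u_t-c_0\phi_1\|\le C\sqrt M(\lambda_2/\lambda_1)^t$. This settles $t\ge C'\log n$ for a suitable constant $C'$.

Let $t<C'\log n$, and let $P:=T/(1+2\beta)$, a substochastic matrix. Since $\mu_1\ge\ip\ones{R\ones}/|E|\ge2-C/d$, we have $\lambda_1^{-t}T^t\le CP^t$ entrywise. This bounds $u_t$. With Proposition~\ref{prop:entry} it also gives
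\[
|u_t-\phi_1|=|\lambda_1^{-t}T^t(\ones-\phi_1)|\le o(1)+CP^t\ones_{\rm thin},
\]
where $\ones_{\rm thin}$ is the indicator of the thin edges.

Let $P_0$ be the restriction of $P$ to thin edges. By Lemmas~\ref{lem:thin} and~\ref{lem:forest}, it is block diagonal with blocks of size at most $Kd$, and $\|P_0\|\le1-c$. So $\|P_0^s\ones\|_\infty\le\sqrt{Kd}\,(1-c)^s$. On thick edges, $P\ones_{\rm thin}\le C/d$ by Lemma~\ref{lem:thin}(a). Split each walk from a thick edge $e$ at its last visit to a thick edge. This gives
\[
(P^t\ones_{\rm thin})_e\le\frac Cd\sum_{s\ge0}\|P_0^s\ones\|_\infty\le\frac C{\sqrt d}.\qedhere
\]
\end{proof}

\section{The initial metric excites the community mode}\label{sec:overlap}

The model is symmetric under exchanging the blocks, so $\ip\ones{\phi_2}$ is purely a fluctuation of the graph. We bound it from below by showing that a statistically invisible change of the graph moves it in a definite direction.

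\begin{proposition}[Anti-concentration]\label{prop:overlap}
W.h.p.\ $|\ip\ones{\phi_2}|\ge c\sqrt n/\log^2n$.
\end{proposition}

\begin{proof}
Write $(\mu,\phi)=(\mu_2,\phi_2)$. Let $g:=R\ones-(2-4/d)\ones$, so that $g_{xy}=4/d-2/D_x-2/D_y$ on edges, and put
\[
Y(G):=\ip g\phi=(\mu-2+4/d)\ip\ones\phi .
\]
We have $g=O(d^{-4/3})$ on edges with two typical endpoints. By (G1) and (G2),
\begin{equation}\label{eq:g}
\|g\|\le C\sqrt M\,d^{-4/3}.
\end{equation}

\smallskip\noindent\emph{Step 1 (sprinkling).}
Put $k:=\sqrt n/\log n$. Independently of $G$, mark each pair inside $V_+$ independently with probability $k/n^2$. Let $G'$ be $G$ together with the marked pairs; primes denote its quantities. The Kullback--Leibler divergence of the law of $G'$ from that of $G$ is at most $Cn^2(k/n^2)^2/p_0=o(1)$. By Pinsker's inequality, the two laws are $o(1)$ apart in total variation. In particular, $G'$ also satisfies the good event w.h.p.

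Let $X$ be the set of endpoints of marked pairs, so that $\Pr(x\in X\mid G)\le k/n$. W.h.p.\ the marked pairs form a matching disjoint from $E$, and $|X|=(1+o(1))k$. We work on these events.

Put $\Delta:=R'-R=\sum_{x\in X}\Delta_x$, where $\Delta_x:=R'_x-R_x$. For $u$ supported on $E$, let $[u]_x$ be the root mean square of $u$ over the edges of $G$ at $x$, or $0$ if there are none. The vector $\Delta_xu$ equals $D_x\bar u_x/(D_x+1)$ on the new edge at $x$, and $(2u_e/D_x-\bar u_x)/(D_x+1)$ on each old edge $e\ni x$. Hence
\begin{equation}\label{eq:Delta}
\|\Delta_xu\|\le\|\Delta_xu\|_1\le3[u]_x .
\end{equation}
So $\|\Delta\phi\|^2\le2\sum_{x\in X}\|\Delta_x\phi\|^2\le Ck$, and Lemma~\ref{lem:perturb} gives
\begin{equation}\label{eq:sprinkle}
\|\phi'-\phi\|\le C\sqrt k,\qquad|\mu'-\mu|\le C\sqrt{k/M}.
\end{equation}
We estimate the two terms of $Y(G')=\ip{g'-g}{\phi'}+\ip g{\phi'}$.

\smallskip\noindent\emph{Step 2 (the degrees change).}
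Writing $e_x$ for the new edge at $x$,
\[
\ip{g'-g}{\phi'}=2\sum_{x\in X}\Big[\Big(\frac1d-\frac1{D_x+1}\Big)\phi'_{e_x}+\sum_{e\in E,\,e\ni x}\frac{\phi'_e}{D_x(D_x+1)}\Big].
\]
Each bracket is $O(1)$. If $x$ is typical in $G$, then $\nu'_x=r+o(1)$, and Proposition~\ref{prop:entry} for $G'$ shows that the bracket is $(1+r+o(1))/d$. Given a good $G$, the expected number of other vertices in $X$ is at most $kd^{-10}$. So w.h.p.
\begin{equation}\label{eq:mainterm}
\ip{g'-g}{\phi'}=(2+2r+o(1))\,k/d .
\end{equation}

\smallskip\noindent\emph{Step 3 (the eigenvector changes).}
By the spectral gap around $\mu$, we can write $g=Y(G)\phi/\|\phi\|^2+(\mu-R)h$. Here $h\perp\phi$ is supported on $E$, depends only on $G$, and satisfies $\|h\|\le C\|g\|$. Substitute $\mu-R=(\mu'-R')+\Delta+(\mu-\mu')$ to get
\[
\ip g{\phi'}=\theta\,Y(G)+\ip{\Delta h}{\phi'}+(\mu-\mu')\ip h{\phi'-\phi},\qquad\theta:=\frac{\ip\phi{\phi'}}{\|\phi\|^2}\in[0,1].
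\]
The last term is $O(kd^{-4/3})$ by \eqref{eq:g} and \eqref{eq:sprinkle}. By \eqref{eq:Delta} and $\|\phi'\|_\infty\le C$, the middle term is $O(\sum_{x\in X}[h]_x)$. Given a good $G$, this sum has expectation at most
\[
\frac kn\sum_x[h]_x\le\frac kn\big(2\|h\|^2\big)^{1/2}\Big(\sum_{x:D_x\ge1}\frac1{D_x}\Big)^{1/2}\le Ckd^{-4/3}.
\]
By Markov's inequality, both terms are $o(k/d)$ w.h.p.

\smallskip\noindent\emph{Step 4 (conclusion).}
Put $\tau:=k/(2d)$. By \eqref{eq:mainterm} and Step 3, $Y(G')\ge\theta Y(G)+4\tau$ w.h.p. Therefore
\[
\Pr(Y(G)\ge-\tau)\le\Pr(Y(G')>\tau)+o(1)=\Pr(Y(G)>\tau)+o(1).
\]
Thus $|Y(G)|>\tau$ w.h.p. Since $|\mu-2+4/d|\le1$, the claim follows.
\end{proof}

\section{Infinite-horizon tracking of the Ricci flow}\label{sec:nonlinear}

We add Proposition~\ref{prop:overlap} to the good event. On that event, this section is deterministic.

\subsection{Transport along nearly flat metrics}

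Call $w\in[0,\infty)^E$ \emph{admissible} if, for some scale $c>0$, we have $w\le(C_0+1)c$ everywhere and $0.9c\le w\le1.1c$ on thick edges.

\begin{lemma}[Linearization]\label{lem:transport}
If $w,w'$ are admissible, then $F(w)-Tw$ is supported on $E_\circ$, and
\[
\|F(w)-Tw\|_\infty\le\frac Cd\|w\|_\infty,\qquad\|F(w)-F(w')-T(w-w')\|_\infty\le\frac Cd\|w-w'\|_\infty .
\]
\end{lemma}

\begin{proof}
Fix $e=xy$. By (G3), at most one cycle of length at most $6$ contains $e$. Let $Z$ be the set of its vertices other than $x,y$, with $Z=\emptyset$ if $e\notin E_\circ$.

For $u$ in the support of $m_x$ and $v$ in the support of $m_y$, define the \emph{standard walk} from $u$ to $v$ as follows. It is $(u,v)$ if $u=y$ or $v=x$, and $(u,x,y,v)$ otherwise, with consecutive repetitions deleted.

\smallskip\noindent\emph{Step 1 (geodesics).}
We claim that $\dist_w(u,v)$ is attained by a walk with at most three edges, and by the standard walk if $u,v\notin Z$.

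Normalize the scale to $1$. Let $\Gamma$ be a $w$-shortest path from $u$ to $v$, and suppose it is not the standard walk. Its length is at most $3(C_0+1)$, so by Lemma~\ref{lem:thin}(a) it has $O(1)$ edges. Its union with the standard walk contains a cycle. By (G3), all vertices of this union, and all vertices within distance $3$ of $u$, are thick. Since $0.9(j+1)>1.1j$ for $j\le3$, the path $\Gamma$ has the least possible number of edges. In particular it has at most three edges and no chord.

If $u=y$ or $v=x$, this would force $\Gamma$ to be standard. So $u\ne y$ and $v\ne x$. A chordless path from $u$ to $v$ containing both $x$ and $y$ is then standard as well. Hence $\Gamma$ misses $x$ or $y$. Suppose it misses $x$. Go from $x$ to $u$, follow $\Gamma$ until it meets $y$ (stepping from $v$ to $y$ if it never does), and return along $e$. This is a cycle of length at most $6$, so $u\in Z$. If $\Gamma$ misses $y$, then $v\in Z$ by symmetry. This proves the claim.

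\smallskip\noindent\emph{Step 2 (plans).}
A \emph{plan} is a coupling $\pi$ of $m_x,m_y$ together with a walk of at most three edges for each pair $(u,v)$, required to be standard when $u,v\notin Z$. Its cost is a linear functional $L$ of the lengths. The set of plans does not depend on $w$, and by Step 1, $F(w)_e=\min_LL(w)$ for admissible $w$. If all walks are standard, then
\begin{align*}
L(w)&=\beta\Big(\bar w_x-\frac{w_e}{D_x}\Big)+\beta\Big(\bar w_y-\frac{w_e}{D_y}\Big)+\Big(1-\frac\beta{D_x}-\frac\beta{D_y}+2\pi(y,x)\Big)w_e\\
&=(Tw)_e+2\pi(y,x)w_e .
\end{align*}
Since $m_x(y)+m_y(x)\le1$, some coupling has $\pi(y,x)=0$. So $F(w)_e=(Tw)_e$ if $Z=\emptyset$.

Otherwise $x,y$ are thick and $|Z|\le4$. Every coupling then gives mass $O(1/d)$ to $(y,x)$ and to the pairs meeting $Z$. Hence $|L(z)-(Tz)_e|\le(C/d)\|z\|_\infty$ for every plan and every $z\in\mathbb R^E$, which gives the first inequality. If $L,L'$ are optimal for $w,w'$, then
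\[
L(w-w')\le F(w)_e-F(w')_e\le L'(w-w'),
\]
which gives the second.
\end{proof}

Let $Q$ be the orthogonal projection onto the complement of $\phi_1,\phi_2$, and let $\eta:=d^{13}/n$. By Proposition~\ref{prop:spec}, we can fix a constant $\rho<1$ with $\lambda_2/\lambda_1\le\rho^2$ and $\lambda_3/\lambda_2\le\rho^2$.

\begin{lemma}[Response to short cycles]\label{lem:forcing}
If $\xi$ is supported on $E_\circ$, then for $i=1,2$ and all $s\ge0$,
\[
\frac{|\ip\xi{\phi_i}|}{\|\phi_i\|^2}\le\eta\|\xi\|_\infty,\qquad\|T^sQ\xi\|_\infty\le C(\rho\lambda_2)^s\|\xi\|_\infty .
\]
\end{lemma}

\begin{proof}
Assume $\|\xi\|_\infty=1$. The first bound follows from (G4) and $\|\phi_i\|_\infty\le C$. If $s\ge\ell/10$, then $\|T^sQ\xi\|\le(\rho^2\lambda_2)^sd^7\le(\rho\lambda_2)^s$.

Let $s<\ell/10$ and fix an edge $e$. By (G3), distinct cycles of length at most $6$ are at distance at least $\ell/2$. So $(T^s\xi)_e=(T^s\xi')_e$, where $\xi'$ is the restriction of $\xi$ to at most one such cycle. The first bound, applied to $\xi-\xi'$, gives
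\[
|(T^sQ\xi)_e|\le\|T^sQ\xi'\|+C2^s\eta\le\sqrt6\,(\rho^2\lambda_2)^s+C2^s\eta .
\]
This suffices, because $(2/\rho)^\ell\eta=o(1)$ and $\lambda_2\ge1$.
\end{proof}

\subsection{The lengths stay flat}

Write $w^{(t)}=c_t\phi_1+z_t$ with $z_t\perp\phi_1$.

\begin{proposition}[Flatness for all time]\label{prop:flat}
For every $t\ge0$ we have $c_t>0$, $c_{t+1}/c_t=\lambda_1+O(\eta)$, and $\|w^{(t)}/c_t-u_t\|_\infty=o(1)$. In particular $w^{(t)}$ is admissible, and $w^{(t)}=(1+o(1))c_t$ on thick edges.
\end{proposition}

\begin{proof}
The vector $w^{(0)}$ is admissible with scale $c_0=1+o(1)$. Suppose that $w^{(s)}$ is admissible with scale $c_s$ for all $s<t$, and put $\xi_s:=F(w^{(s)})-Tw^{(s)}$. By Lemmas~\ref{lem:transport} and~\ref{lem:forcing}, $\|\xi_s\|_\infty\le Cc_s/d$ and $c_{s+1}=(\lambda_1+O(\eta))c_s$. Iterating $w^{(s+1)}=Tw^{(s)}+\xi_s$ and using Lemma~\ref{lem:forcing} again,
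\[
\|z_t-T^tz_0\|_\infty\le\frac Cd\sum_{s<t}\lambda_2^{t-1-s}c_s\le\frac Cd\,c_t .
\]
If $t\le\log^2n$, then $c_t=(1+o(1))\lambda_1^t$, while $T^tz_0=\lambda_1^t(u_t-c_0\phi_1)$. If $t>\log^2n$, then $\|T^tz_0\|\le C\sqrt M\lambda_2^t$ is both $o(c_t)$ and $o(\lambda_1^t)$. In either case $\|w^{(t)}/c_t-u_t\|_\infty=o(1)$, with a bound independent of $t$. By Lemma~\ref{lem:linear}, $w^{(t)}$ is admissible with scale $c_t$, which closes the induction.
\end{proof}

\subsection{The curvature follows the second eigenvector}

The errors allowed in Proposition~\ref{prop:flat} are far larger than the community signal. To remove them, we compare the flow with a rescaled time shift of itself.

\begin{theorem}[Curvature tracking]\label{thm:track}
There is a constant $C_1$ such that, for every $t\ge C_1\log n$, there is a number $b_t\ne0$ with
\[
\Big\|w^{(t+1)}-\frac{c_{t+1}}{c_t}\,w^{(t)}-b_t\phi_2\Big\|_\infty\le\frac Cd\,|b_t| .
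\]
\end{theorem}

\begin{proof}
Fix $t$ and put $\Lambda:=c_{t+1}/c_t$. For $0\le s\le t$ define
\[
v_s:=\lambda_2^{-s}\big(w^{(s+1)}-\Lambda w^{(s)}\big)=X_s\phi_1+Y_s\phi_2+Qv_s,\qquad N_s:=\|v_s\|_\infty .
\]
The choice of $\Lambda$ gives $X_t=0$. Apply Lemma~\ref{lem:transport} to $w^{(s+1)}$ and $\Lambda w^{(s)}$. By the homogeneity of $F$,
\begin{equation}\label{eq:v}
\lambda_2v_{s+1}=Tv_s+\zeta_s,\qquad\operatorname{supp}\zeta_s\subseteq E_\circ,\qquad\|\zeta_s\|_\infty\le CN_s/d .
\end{equation}

\smallskip\noindent\emph{Step 1 (initial data).}
We have $v_0=(T-\Lambda)\ones+\xi_0$, and $\Lambda-\lambda_2\ge c$. Proposition~\ref{prop:overlap} and Lemma~\ref{lem:forcing} give
\begin{equation}\label{eq:Y0}
|Y_0|\ge n^{-1/2-o(1)} .
\end{equation}
Since $v_0,\phi_1,\phi_2$ have bounded entries, $\|Qv_0\|_\infty\le C$. Hence $\lambda_2^{-s}\|T^sQv_0\|_\infty$ is at most $C2^s$ by the row sums of $T$, and at most $C\sqrt M\rho^{2s}$ by its spectrum. Fix $\delta\in(0,1)$ with $2^\delta\rho^{2(1-\delta)}\le\rho$. A weighted geometric mean of the two bounds gives
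\begin{equation}\label{eq:free}
\lambda_2^{-s}\|T^sQv_0\|_\infty\le H\rho^s,\qquad H:=n^{1/2-\delta/3}.
\end{equation}
Note that $\eta H=o(|Y_0|)$.

\smallskip\noindent\emph{Step 2 (the three components).}
Solve \eqref{eq:v} backward from time $t$ in the direction $\phi_1$, and forward in the other directions. Lemma~\ref{lem:forcing} and \eqref{eq:free} give
\begin{gather}
|X_s|\le\eta\sum_{j=s}^{t-1}\rho^{j-s}N_j,\qquad|Y_{s+1}-Y_s|\le\eta N_s,\label{eq:XY}\\
\|Qv_s\|_\infty\le H\rho^s+\frac Cd\sum_{j<s}\rho^{s-j}N_j .\label{eq:Qv}
\end{gather}
Consequently, for $0\le i\le t$,
\begin{equation}\label{eq:N}
N_i\le C|Y_i|+H\rho^i+\frac Cd\sum_{j=0}^t\rho^{|i-j|}N_j .
\end{equation}

\smallskip\noindent\emph{Step 3 (closing the estimate).}
Let $N_s^*:=\max_{0\le j\le t}\rho^{|s-j|/2}N_j$. For all $0\le i\le t$,
\[
\rho^{|s-i|/2}\sum_j\rho^{|i-j|}N_j\le CN_s^*,\qquad\rho^{|s-i|/2}|Y_i|\le|Y_s|+C\eta N_s^*,\qquad\rho^{|s-i|/2}\rho^i\le\rho^{s/2}.
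\]
The middle inequality comes from summing the second bound in \eqref{eq:XY} between $s$ and $i$. Multiply \eqref{eq:N} by $\rho^{|s-i|/2}$, maximize over $i$, and absorb the term $O(N_s^*/d)$ on the left. This yields
\begin{equation}\label{eq:Nstar}
N_s^*\le C\big(|Y_s|+H\rho^{s/2}\big).
\end{equation}

\smallskip\noindent\emph{Step 4 (the signal survives).}
By \eqref{eq:XY} and \eqref{eq:Nstar}, $|Y_{s+1}|\ge(1-C\eta)|Y_s|-C\eta H\rho^{s/2}$. Divide by $(1-C\eta)^{s+1}$ and sum over $s<t$. With \eqref{eq:Y0}, we get
\[
(1-C\eta)^{-t}|Y_t|\ge|Y_0|-C'\eta H\ge1/n .
\]
Since $\rho<1$ is constant and $\eta\to0$, there is a constant $C_1$ such that $H\rho^{t/2}\le|Y_t|/d$ whenever $t\ge C_1\log n$. For such $t$, \eqref{eq:Nstar} gives $N_t^*\le C|Y_t|$, and then \eqref{eq:Qv} gives $\|Qv_t\|_\infty\le C|Y_t|/d$. As $X_t=0$, the theorem holds with $b_t:=\lambda_2^tY_t$.
\end{proof}

\section{Community recovery from scalar curvature}\label{sec:recovery}

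\subsection{Exact recovery and misclassification bounds}

\begin{theorem}[Optimal recovery by Ricci flow]\label{thm:main}
Let $a>b>0$ satisfy Assumption~\ref{ass:W}, let $\alpha\in[1/2,1)$, and run the flow \eqref{eq:flow}. There is a constant $C_1$ such that w.h.p.\ the following hold simultaneously for all $t\ge C_1\log n$.
\begin{enumerate}
\item[(i)] There are numbers $\bar\kappa_t=-2+o(1)$ and $\omega_t\ne0$ such that
\[
S^{(t)}(x)=\bar\kappa_t+\omega_t\Big(\frac1{D_x}\sum_{y\sim x}\sigma_y+o(1)\Big)\qquad\text{for all }x\notin V_0 .
\]
The set $V_0$ does not depend on $t$, has at most $n^{1-I}$ elements, and is empty if $a+b>1$.
\item[(ii)] The set of $n$ vertices with the largest values of $S^{(t)}$, with ties broken arbitrarily, differs from $V_+$ or from $V_-$ in at most $n^{1-I+o(1)}$ vertices.
\item[(iii)] If $\sqrt a-\sqrt b>1$, then $S^{(t)}$ is strictly above its mean over $V$ on all of one block, and strictly below it on all of the other.
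\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\bar\kappa_t:=(1-c_{t+1}/c_t)/\beta=-\mu_1+O(\eta)$. By \eqref{eq:curv}, Proposition~\ref{prop:flat} and Theorem~\ref{thm:track}, every thick edge satisfies
\begin{equation}\label{eq:kappa}
\kappa^{(t)}_e=\bar\kappa_t-\frac{b_t}{\beta c_t}\big(\phi_2(e)+o(1)\big).
\end{equation}
Let $V_0$ consist of the thin vertices and their neighbors. Then $|V_0|\le d^2n^{1-I'}\le n^{1-I}$. For $x\notin V_0$, average \eqref{eq:kappa} over the edges at $x$ and apply Proposition~\ref{prop:entry}. This gives (i) with $\omega_t:=-(1+r)b_t/(r\beta c_t)$.

(ii) Let $W_x:=\sigma_x\sum_{y\sim x}\sigma_y$, a difference of independent $\mathrm{Bin}(n-1,p_0)$ and $\mathrm{Bin}(n,p_1)$ variables. With $e^\theta=\sqrt{a/b}$,
\[
\E e^{-\theta W_x}\le\exp\big((n-1)p_0(e^{-\theta}-1)+np_1(e^\theta-1)\big)\le2n^{-I}.
\]
For $\varepsilon>0$, on (G1) the inequality $\sigma_x\nu_x\le\varepsilon$ implies $W_x\le C\varepsilon\log n$. Markov's inequality gives
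\begin{equation}\label{eq:vote}
\Pr(W_x\le C\varepsilon\log n)\le2n^{-I+C\theta\varepsilon}.
\end{equation}
Let $\varepsilon_n\to0$ bound the error term in (i), and put $\mathcal B:=V_0\cup\{x:\sigma_x\nu_x\le\varepsilon_n\}$. This set does not depend on $t$. By \eqref{eq:vote} and Markov's inequality, $|\mathcal B|\le n^{1-I+o(1)}$ w.h.p.

Outside $\mathcal B$, the sign of $S^{(t)}(x)-\bar\kappa_t$ is that of $\omega_t\sigma_x$. So $\{S^{(t)}>\bar\kappa_t\}$ differs from a block in at most $|\mathcal B|$ vertices, and its size is within $|\mathcal B|$ of $n$. The set of the top $n$ vertices either contains it or is contained in it. It therefore differs from that block in at most $2|\mathcal B|$ vertices.

(iii) Here $V_0=\emptyset$. Fix $\varepsilon>0$ with $C\theta\varepsilon<I-1$. By \eqref{eq:vote} and a union bound, w.h.p.\ $\sigma_x\nu_x>\varepsilon$ for all $x$. By (G2), the mean of $\nu$ is $o(1)$, so the mean of $S^{(t)}$ is $\bar\kappa_t+o(|\omega_t|)$. Now apply (i).
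\end{proof}

\begin{corollary}[Three curvature levels]\label{cor:three}
W.h.p., for all $t\ge C_1\log n$ and all edges $xy$ outside a fixed set of $o(|E|)$ edges,
\[
w^{(t)}_{xy}=(1+o(1))\,c_t,\qquad\kappa^{(t)}_{xy}=\bar\kappa_t+\frac{r\,\omega_t}{1+r}\big(\sigma_x+\sigma_y+o(1)\big).
\]
\end{corollary}

\begin{proof}
Apply Propositions~\ref{prop:entry} and~\ref{prop:flat} and \eqref{eq:kappa} to the edges with two typical endpoints.
\end{proof}

\begin{remark}[Comparison with the dense picture]
In \cite{Kot}, curvature has two levels, and cross-community edges occupy the lower one. Here the lowest level belongs to one of the two communities. Running the flow is what produces the separation: Lemma~\ref{lem:transport} gives $\kappa^{(0)}_{xy}=-2+2/D_x+2/D_y$ for every edge outside $E_\circ$, whatever the labels of its endpoints.
\end{remark}

\subsection{Comparison with the normalized Laplacian}

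A motivation of \cite{Kot} is to improve on clustering by the normalized Laplacian. The next statement exhibits parameters covered by Theorem~\ref{thm:main}(ii) at which the low Laplacian eigenvectors lose the signal. The obstruction, dangling trees, is well known; see \cite{ZR}.

\begin{proposition}\label{prop:lap}
Suppose $a+b<1/2$ and $r<1/\sqrt2$. Restrict $A$, the degree matrix $D$ and $\sigma$ to the largest component of $G$. For some $c>0$, w.h.p.\ the projection of $D^{1/2}\sigma$ onto the lowest $\lfloor n^c\rfloor$ eigenvectors of $\Id-D^{-1/2}AD^{-1/2}$ has norm $o(\|D^{1/2}\sigma\|)$.
\end{proposition}

\begin{proof}
Fix $U\subset V_+$ of size $\lfloor n/d^2\rfloor$. W.h.p.\ $G[U]$ has $\Theta(n/d^3)$ edges, and its expected number of two-edge paths is $O(n/d^4)$. So it has $\Theta(n/d^3)$ isolated edges w.h.p. The graph $G-U$ contains an Erd\H os--R\'enyi graph of diverging mean degree, so w.h.p.\ it has a component on $2n-o(n)$ vertices.

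Now reveal the edges leaving $U$. Consider the event that an isolated edge $xy$ of $G[U]$ gains no edge at $x$ and exactly one at $y$, leading to that component. These events are independent, and each has probability $n^{-2(a+b)+o(1)}$. So for $c<1-2(a+b)$, at least $n^c$ of them occur w.h.p. They give a block diagonal principal submatrix of $D^{-1/2}AD^{-1/2}$ in which each block has eigenvalue $1/\sqrt2$. By interlacing, at least $n^c$ eigenvalues are at least $1/\sqrt2$. On the other hand, (G1) and (G2) give
\[
\|(D^{-1/2}AD^{-1/2}-r)D^{1/2}\sigma\|^2=\sum_xD_x(\nu_x-r\sigma_x)^2=o(M),
\]
while $\|D^{1/2}\sigma\|^2=(2+o(1))M$. Since $r<1/\sqrt2$, the claim follows.
\end{proof}

\section{Appendix}

The proofs use two standard probabilistic estimates.

\begin{theorem}[Chernoff bound]\label{thm:chernoff}
Let $S$ be a sum of independent Bernoulli variables with mean $m$. Then $e^{-m}(em/x)^x$ bounds $\Pr(S\le x)$ for $0<x\le m$, and bounds $\Pr(S\ge x)$ for $x\ge m$.
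\end{theorem}

\begin{theorem}[{\cite[Thm.~5.2]{LR}}]\label{thm:LR}
Let $A$ be the adjacency matrix of a graph on $N$ vertices with independent edges of probabilities $p_{xy}$. Let $c_0,q>0$, and suppose that $N\max p_{xy}\le\Delta$ and $\Delta\ge c_0\log N$. Then $\|A-\E A\|\le C(c_0,q)\sqrt\Delta$ with probability at least $1-N^{-q}$.
\end{theorem}

\end{document}
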